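# Support Recovery and Information Rates in Deterministic Fourier Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $n$-vector with iid circularly symmetric components that passes through a fixed number of stages. Each stage applies a deterministic unitary transform and a memoryless nonlinearity, and may release noisy observations. We assume that the transforms are Clifford matrices (such as DFTs, chirps and their products), that all products of consecutive transforms have vanishing entries, and that the nonlinearities commute with phase rotations and satisfy mild regularity conditions.

We prove a single-letter formula for the mutual information rate, of the form predicted by the replica method for independent Haar matrices. It holds at every signal-to-noise ratio, whether or not the fixed-point equations have a unique solution, and it requires no random masks or permutations. We deduce the optimal mean-square error and support recovery error rate for estimators given $o(n)$ nats of side information. As applications, we find the high-SNR threshold for such estimators when magnitudes are observed in several planes, and we show that a split-step fiber channel with three or more Fresnel dispersion steps has a bounded information rate over iid circularly symmetric inputs of all powers. The main tool is a conditional central limit theorem derived from symmetry rather than from randomness of the matrices.

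**Index Terms:** Compressed sensing, discrete Fourier transform, multilayer models, nonlinear channels, replica formula, support recovery.

## I. Introduction

### A. Model Setup

Let $\Gamma$ be a finite abelian group of order $n$, whose elements we call *sites*. Consider the observation model

$$
\begin{aligned}
z_\ell&=U_\ell\,x_{\ell-1},\\
x_{\ell,j}&=f_\ell(z_{\ell,j},u_{\ell,j}),\\
y_{\ell,j}&=\big(Q_\ell(z_{\ell,j},u_{\ell,j}),\ \psi_\ell(z_{\ell,j},u_{\ell,j})+N_{\ell,j}\big),
\end{aligned}\qquad 1\le \ell\le K,\quad j\in\Gamma, \tag{1}
$$

where:

- $x=x_0\in\mathbb C^\Gamma$ has iid components distributed as a circularly symmetric $X$ with finite variance. Its support is described by $b_j=1\{x_j\neq0\}$. In the *Bernoulli-Gaussian* case, $X$ is $\mathcal{CN}(0,P_x)$ with probability $q$ and zero otherwise.
- $u_{\ell,j}$ and $N_{\ell,j}$ are standard complex Gaussian vectors of fixed dimensions, independent of each other and of $x$.
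- $Q_\ell$ takes finitely many values, and $|f_\ell|+|\psi_\ell|\le C(1+|z|+|u|)$. The three maps are measurable and, for almost every $u$, almost everywhere continuous in $z$. An unobserved stage has $Q_\ell=\psi_\ell=0$.
- The stages are *phase symmetric*: replacing $(z,u)$ by $(e^{i\theta}z,e^{i\theta}u)$ leaves $Q_\ell$ unchanged, multiplies $f_\ell$ by $e^{i\theta}$, and multiplies each component of $\psi_\ell$ by a fixed integer power of $e^{i\theta}$.
- Each $U_\ell$ is a deterministic *Clifford* matrix, that is, a unitary matrix that normalizes the group of Weyl operators $(\gamma x)_j=e^{i\theta}\chi(j)x_{j-h}$. Here $h\in\Gamma$ and $\chi$ is a character of $\Gamma$.
- For all $1\le\ell\le\ell'\le K$,
$$\max_{a,j}\big|[U_{\ell'}\cdots U_\ell]_{a,j}\big|\to0. \tag{2}$$
- The powers $\rho_1=\mathbb E|X|^2$ and $\rho_{\ell+1}=\mathbb E|f_\ell(Z,u)|^2$, with $Z\sim\mathcal{CN}(0,\rho_\ell)$, are positive up to $\rho_K$.

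We let $n\to\infty$, keeping $K$, the law of $X$ and the scalar maps fixed. The receiver sees $y=(y_1,\dots,y_K)$. Logarithms are natural.

The DFT matrix $F$ of $\Gamma$ is a Clifford matrix. So is the discrete *Fresnel transform*
$$U=F^\dagger\,\mathrm{diag}(e^{i\pi j^2/n})\,F \tag{3}$$
on $\mathbb Z_n$ with $n$ even. The entries of $U^m$ have modulus at most $\sqrt{m/n}$, so using (3) at every stage satisfies (2).

We are interested in the limit of $\frac1nI(x;y)$ and in the least errors with which $x$ and $b$ can be estimated.

### B. Existing results

Tulino, Caire, Verdú and Shamai [1] used the replica method to find the mutual information and the support recovery error rate for a randomly sampled Haar matrix. They conjectured that the DFT gives the same answer. Their model is the linear, one-stage case of (1). This paper asks whether the equivalence survives when deterministic transforms alternate with nonlinearities, even if one matrix is reused at every stage.

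Replica formulas have been proved for iid Gaussian matrices [2], [3], for certain products of random matrices [4], and for rotationally invariant matrices at high temperature [5]. For rotationally invariant matrices, predictions with a nonlinear output appear in [6], [7], and predictions with several layers in [8], [9]. For Fourier-like matrices, universality theorems cover first-order algorithms and convex estimators [10]–[13]. These theorems do not determine the mutual information when there are several fixed points.

Bendory and Edidin [14] conjectured that generic real signals of density up to $1/2$ are determined by their noiseless Fourier magnitudes. For the split-step fiber channel, [15] gives the upper bound $\log(1+\mathsf{SNR})$, [16] gives lower bounds that saturate at high power, and [17] treats infinite power at fixed $n$.

We borrow several ideas. The Gaussianity of one measurement given the others is central to [2], where it follows from the randomness of the measurement vector. Our interpolation is adaptive, as in [3], and it obtains stability at a contact point, as in [18]. The decomposition of Gaussian polynomials into asymptotically Gaussian pieces goes back to [19], [20]; we use the ultraproduct form due to Jones [21]. The new step is to identify, among those pieces, exactly what the observations reveal.

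### C. Organization

Section II states the formula, and Section III proves it by matching upper and lower bounds. Section IV treats estimation and the high-SNR regime. The conditional central limit theorem is proved in Appendices A and B, and the remaining proofs are in Appendices C and D.

## II. Mutual Information Rate

### A. Single-letter formula

Throughout, $N$ and $N'$ denote independent standard complex Gaussian noises. Put $\mathsf i(\eta)=I(X;\sqrt\eta X+N)$.

For $0\le v\le\rho_\ell$, let $M\sim\mathcal{CN}(0,\rho_\ell-v)$ and let $Z$ be $\mathcal{CN}(M,v)$ given $M$. With the maps evaluated at $(Z,u)$, define
$$\Psi_\ell(v,\eta')=I\big(Z,u\,;\,Q_\ell,\ \psi_\ell+N,\ \sqrt{\eta'}f_\ell+N'\ \big|\ M\big).$$
Starting from $\Phi_{K+1}=0$, set
$$\Phi_\ell(\eta)=\inf_{\eta'\ge0}\ \sup_{0\le v\le\rho_\ell}\big\{\Psi_\ell(v,\eta')-\log(1+\eta v)+\Phi_{\ell+1}(\eta')\big\}. \tag{4}$$
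The function $\Phi=\Phi_1$ is nonnegative, nonincreasing and Lipschitz. Since $\mathsf i(\eta)\to\infty$, the minimizers of $\mathsf i+\Phi$ form a nonempty compact set.

**Theorem 1.** *Under the assumptions of Section I-A,*
$$\lim_{n\to\infty}\frac1nI(x;y)=\min_{\eta\ge0}\{\mathsf i(\eta)+\Phi(\eta)\}-\Phi(\infty). \tag{5}$$

At a stationary point, the scalar mean-square errors on both sides of $U_\ell$ equal $v_\ell/(1+\eta_\ell v_\ell)$. These are the fixed-point equations of the Haar predictions [8], [9]. Formula (5) specifies which solution applies.

### B. Adding one stage

It is convenient to regard the source as a stage $0$ without input, $x_j=f_0(u_{0,j})$. We allow this stage to release side information $y_0$ of the form (1). Its maps need only be phase symmetric and square integrable. Define
$$\mathcal I^{(n)}_\ell(\eta)=\frac1nI\big(u_0,\dots,u_\ell\,;\,y_0,\dots,y_\ell,\ \sqrt\eta\,x_\ell+N\big).$$
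The function $\mathcal I_0=\mathcal I_0^{(n)}$ does not depend on $n$.

**Theorem 2.** *For $1\le\ell\le K$ and $\eta'\geq 0$, $\mathcal I^{(n)}_\ell(\eta')$ converges to*
$$\mathcal I_\ell(\eta')=\inf_{\eta\ge0}\ \sup_{0\le v\le\rho_\ell}\big\{\mathcal I_{\ell-1}(\eta)+\Psi_\ell(v,\eta')-\log(1+\eta v)\big\}.$$

*Proof:* See Section III. ∎

Iterating, and writing $u=(u_0,\dots,u_K)$, we obtain
$$\frac1nI(u;y_0,y)\to\min_\eta\{\mathcal I_0(\eta)+\Phi(\eta)\}. \tag{6}$$

*Proof of Theorem 1:* Apply (6) without side information, and then with $y_0=\sqrt t\,x+N$. Since
$$I(u;y_0,y)-I(u;y)=n\,\mathsf i(t)-I(x;y)+I(x;y|y_0),$$
we get
$$\tfrac1n\big[I(x;y)-I(x;y|y_0)\big]\to\min\{\mathsf i+\Phi\}-\min_\eta\{\mathsf i(\eta+t)-\mathsf i(t)+\Phi(\eta)\}.$$
As $t\to\infty$ the last minimum tends to $\Phi(\infty)$, because $0\le\mathsf i(\eta+t)-\mathsf i(t)\le\eta/t$.

It remains to bound $I(x;y|y_0)=I(u;y|y_0)-I(u;y|x)$. By Section III-A, stages $1,\dots,K$ can be made Lipschitz at a cost of $\varepsilon n$ in each term. For Lipschitz stages,
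$$I(x;y|y_0)\le I(x;y|y_0,u_1,\dots,u_K)\le C_\varepsilon n/t.$$
Let $t\to\infty$ and then $\varepsilon\to0$. ∎

### C. Special Cases

*1) Randomly sampled DFT.* Let $K=1$ and $U_1=F$. Let $Q$ be a Bernoulli-$p$ function of $|u|$, with $0<p<1$, and let $\psi=Qz$. Then
$$\Phi(\eta)-\Phi(\infty)=\sup_{0\le v\le\rho_1}\{p\log(1+v)-\log(1+\eta v)\}.$$
This is the binary relative entropy $d(p\|\eta)$ when the unconstrained maximizer lies in $[0,\rho_1]$. Below that range of $\eta$ the objective in (5) is nonincreasing, and above it the objective is increasing. The rate is therefore $\min_{0<\eta\le p}\{\mathsf i(\eta)+d(p\|\eta)\}$, which is the Haar expression of [1, Claim 1].

*2) Magnitudes in $K$ planes.* Let $f_\ell(z,u)=z$ and $\psi_\ell=Q_\ell|z|$, with $Q_\ell$ Bernoulli-$p$. With the transform (3), a wave propagates through $K$ planes, and its magnitude is sampled at rate $p$ in each.

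*3) Split-step fiber channel.* Let $T(z)=ze^{i\kappa|z|^2}$ with $\kappa\ne0$, and use (3) at every stage. The stages $\ell<K$ are unobserved and have $f_\ell=T(z)+u$. The last stage has $\psi_K=T(z)$.

## III. Bounds on the Mutual Information Rate

We prove Theorem 2 by induction on $\ell$. Discarding later stages and appending $\sqrt{\eta'}f_\ell$ to $\psi_\ell$, we may take $\ell=K$ and $\eta'=0$. We drop the index $K$ from $z,\rho,\psi,\Psi$, and write
$$Z_a=(z_a,u_{K,a}),\qquad \varphi(\eta)=\sup_{0\le v\le\rho}\{\Psi(v)-\log(1+\eta v)\}.$$
The goal is
$$\mathcal I_K^{(n)}(0)\to\inf_\eta\{\mathcal I_{K-1}(\eta)+\varphi(\eta)\}. \tag{7}$$

We use the following symmetry repeatedly. A Weyl operator $\gamma$ at stage $K$ determines a Weyl operator $\gamma_\ell=V_\ell^\dagger\gamma V_\ell$ at stage $\ell$, where $V_\ell=U_K\cdots U_{\ell+1}$. Applying $\gamma_\ell$ to $u_\ell$ for every $\ell$ preserves the law of $u$. It transforms $z_\ell$ and $x_\ell$ by $\gamma_\ell$, and it shifts and rotates the outputs. In particular, all sites of a stage are statistically equivalent.

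### A. Smooth cascades

Let $S,S'$ be random vectors in $\mathbb C^m$ with $\mathbb E|S-S'|^2\le\varepsilon^2m$, where $\varepsilon\le\frac12$. Then
$$|I(S;S+N)-I(S';S'+N)|\le3\varepsilon m, \tag{8}$$
and the same holds given any variable independent of the noise. Indeed, $S'+N$ is the sum of an observation of $S$ in noise of variance $1-\varepsilon$ and an observation of $S'-S$ in noise of variance $\varepsilon$. The first carries at most $I(S;S+N)-m\log(1-\varepsilon)$ nats, and the second at most $\varepsilon m$.

Label the values of $Q_\ell$ by integers. Replacing $Q_\ell$ by $\lambda Q_\ell+N$ loses at most $H(Q_\ell|\lambda Q_\ell+N)$ per site, which vanishes as $\lambda\to\infty$, uniformly in the law of $Q_\ell$. We may thus absorb the discrete outputs into $\psi_\ell$.

Call a stage *smooth* if it has no discrete output and the derivatives of $f_\ell,\psi_\ell$ of each positive order are bounded.

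**Lemma 1.**

*(a) $z_{\ell,j}\to\mathcal{CN}(0,\rho_\ell)$ in law and in second moment.*

*(b) For every $\varepsilon>0$, stages $0,\dots,\ell$ can be replaced by smooth stages driven by the same $u$, so that for large $n$ the vector $x_\ell$ and the noiseless outputs move by at most $\varepsilon n$ in mean square. The stages are chosen from last to first, and each choice remains valid if the earlier stages are approximated more closely or left unchanged.*

*Proof:* We prove both parts by induction. For (b), approximate $(f_\ell,\psi_\ell)$ in Gaussian $L^2$ by a smooth compactly supported map, and average over $\theta$ to restore phase symmetry. By (a), continuity and linear growth, the error at the true $z_\ell$ converges to this $L^2$ error. Then approximate the earlier stages accurately relative to the Lipschitz constant of the chosen map.

For (a) at $\ell+1$, note that $\mathbb E|z_{\ell+1,j}|^2=\mathbb E|x_{\ell,j}|^2\to\rho_{\ell+1}$. Asymptotic Gaussianity holds for smooth cascades by Lemma 6(a) in Appendix A, and it extends to the given cascade by (b). ∎

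### B. Exchanging one output

In this subsection and the next, the cascade is smooth. Let $L$ be the Lipschitz constant of $\psi$.

**Lemma 2.** *Every $v\in[0,\rho]$ attains the supremum defining $\varphi(\eta)$ for some $\eta=\eta(v)\in[0,L^2]$.*

*Proof:* Let $e(v)=\mathsf{mmse}(Z|M,\psi+N)$ and $w=1/v$. The variable $M$ is equivalent to a Gaussian observation of $Z$ at SNR $w-1/\rho$. By [22], [23],
$$\frac{d\Psi}{dw}=e-\frac1w,\qquad \frac{de}{dw}\le-e^2.$$
Hence $\eta(v)=1/e(v)-w$ is nonnegative and nondecreasing in $w$. The van Trees inequality, applied given $u$, yields $\eta(v)\le L^2$.

The $w$-derivative of $\Psi-\log(1+\eta v)$ is $e-1/(w+\eta)$, which has the sign of $\eta-\eta(v)$. This proves the claim for $v>0$. The case $v=0$ follows by continuity. ∎

Fix $\bar\eta\ge L^2$. A *hybrid* $\mathfrak h$ assigns to each site $a$ of the last stage one of two outputs:

- the *nonlinear* output $\psi(Z_a)+N$, in which case we put $c_{\mathfrak h,a}(v)=\Psi(v)$;
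- a *linear* output $\sqrt{\eta_a}z_a+N$ with $\eta_a\in[0,\bar\eta]$, in which case we put $c_{\mathfrak h,a}(v)=\log(1+\eta_av)$.

Let $I(\mathfrak h)$ be the mutual information between $u$ and the outputs of all stages.

Fix $\delta\in(0,\frac14)$. Let the vector $S$ list all noiseless outputs of $\mathfrak h$, all $\delta u_{\ell,j}$, and all $\delta z_a$. With $B_t$ a standard complex Brownian motion, put
$$Y_t=tS+B_t,\qquad I_{\mathfrak h}(t)=I(u;Y_t).$$
Write $Y^k_t$ for the block belonging to site $k$ of the last stage, and $Y_t^{\setminus k}$ for the rest.

**Theorem 3.** *Fix a smooth cascade, $\bar\eta$ and $\delta$. Take any sequences of hybrids and of sites $k$, and any nonprincipal ultrafilter $\mathcal U$ on the values of $n$. For almost every $s>0$ there is a constant $v\in[0,\rho]$ with the following property. The conditional law of $z_k$ given $Y_s^{\setminus k}$, as a random probability measure, converges in distribution along $\mathcal U$ to $\mathcal{CN}(M,v)$, where $M\sim\mathcal{CN}(0,\rho-v)$.*

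*Proof:* See Appendices A and B. ∎

An adaptive interpolation could run into the exceptional values of $s$. To prevent this, choose $C_0$ with $\mathbb E|S|^2\le C_0n$ for all hybrids and all $\delta$, and work with
$$\mathcal F(\mathfrak h)=\min_{t\ge0}\big\{I_{\mathfrak h}(t)+C_0n(t-1)^2/\delta\big\}. \tag{9}$$
Since $0\le I_{\mathfrak h}'\le C_0n$, a minimizer satisfies $|t-1|\le\delta/2$. Therefore $|\mathcal F(\mathfrak h)-I(\mathfrak h)|\le C\delta n$. In this section $C$ does not depend on $\delta$, $n$ or $\mathfrak h$.

**Lemma 3.** *For all large $n$, every hybrid $\mathfrak h$ and every set of at least $\delta n$ sites, there are a site $k$ in the set and a $v\in[0,\rho]$ such that*
$$\mathcal F(\mathfrak h')-\mathcal F(\mathfrak h)\le c_{\mathfrak h',k}(v)-c_{\mathfrak h,k}(v)+C\delta$$
*for every hybrid $\mathfrak h'$ that differs from $\mathfrak h$ only at $k$.*

*Proof:* See Appendix C. ∎

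### C. Upper and Lower Bounds

For the upper bound, start with all sites linear at a common $\eta\le\bar\eta$. While at least $\delta n$ linear sites remain, make the one supplied by Lemma 3 nonlinear. Each step raises $\mathcal F$ by at most $\varphi(\eta)+C\delta$. Each remaining site changes $I(\mathfrak h)$ by at most $C$. Thus
$$\mathcal I_K^{(n)}(0)\le\mathcal I_{K-1}^{(n)}(\eta)+\varphi(\eta)+C\delta. \tag{10}$$

For the lower bound, start with all sites nonlinear. Make the site supplied by Lemma 3 linear, with $\eta_k=\eta(v)$ from Lemma 2. This lowers $\mathcal F$ by at least $\varphi(\eta_k)-C\delta$. When fewer than $\delta n$ nonlinear sites remain, give them $\eta_a=0$. We reach an all-linear hybrid $\mathfrak h=(\eta_a)$ with
$$n\,\mathcal I_K^{(n)}(0)\ge I(\mathfrak h)+\sum_a\varphi(\eta_a)-C\delta n. \tag{11}$$

### D. Matching the bounds

Return to the given cascade, and fix $\varepsilon$ and $\eta$. First choose a smooth approximation of the last stage, then $\bar\eta$, then smooth approximations of the earlier stages, and finally $\delta$. By Lemma 1 and (8), the choices can be made so that $\mathcal I_K^{(n)}(0)$, all values $I(\mathfrak h)/n$ for all-linear $\mathfrak h$, and $\varphi$ on $[0,\bar\eta]$ change as little as we wish. Hence (10) and (11) hold for the given cascade with $\varepsilon$ in place of $C\delta$.

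Every all-linear hybrid satisfies
$$I(\mathfrak h)\ge\sum_a\mathcal I^{(n)}_{K-1}(\eta_a). \tag{12}$$
To see this, follow the path $\min(\eta_a,t)$ for $t\ge0$. By [22], the derivative of the information is the sum of the mean-square errors of those $z_a$ with $\eta_a>t$. Raising every SNR to $t$ can only reduce these errors. By symmetry, each then equals $\frac d{dt}\mathcal I^{(n)}_{K-1}(t)$. Integration gives (12).

The functions $\mathcal I^{(n)}_{K-1}$ are uniformly Lipschitz, so by the induction hypothesis they converge uniformly on $[0,\bar\eta]$. Now (10)–(12) give (7). This proves Theorem 2. ∎

## IV. Analysis of Estimators

### A. MMSE and symbol-by-symbol MAP estimators

A nonlinear cascade may have exact ambiguities. For instance, Fourier magnitudes do not determine the global phase or the shift of $x$. We therefore allow *advice*: any random variable $\mathsf A_n$ with $I(x;\mathsf A_n|y)=o(n)$.

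Let $\mathsf m(\eta)$ be the MMSE of $X$ given $\sqrt\eta X+N$. Let $\mathsf D(\eta)$ be the least error probability for $1\{X\ne0\}$ given the same observation. For Bernoulli-Gaussian $X$, this is the energy-detector error computed in [1, Sec. IV-B]. It is positive, depends only on $q$ and $\eta P_x$, and decreases to zero as $\eta P_x\to\infty$.

**Theorem 4.** *Under the assumptions of Section I-A, let $\eta^*$ be the largest minimizer in (5). For any advice and any estimators based on $(y,\mathsf A_n)$,*
$$\liminf\frac1n\mathbb E|x-\hat x|^2\ge\mathsf m(\eta^*),\qquad\liminf\frac1n\sum_j\mathbb P[\hat b_j\ne b_j]\ge\mathsf D(\eta^*).$$
*Both bounds are attained when the advice consists of $\sqrt{\varepsilon_n}x+N$ and a random fraction $\varepsilon_n$ of the support bits, with $\varepsilon_n\to0$ slowly enough.*

*Proof:* We use two kinds of side information.

- Let $y_0=\sqrt\varepsilon x+N$. Put $g=\mathsf m$, and let $g_n(\mathsf A)$ be the normalized MMSE of $x$ given $(y,\mathsf A)$.
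- Pass each $b_j$ through a binary symmetric channel with rational crossover probability $\beta$, and reveal its output $\tau_j$ with probability $\varepsilon$. Put $g(\eta)=I(X;\tau|\sqrt\eta X+N)$ and $g_n(\mathsf A)=\frac1n\sum_jI(b_j;\tau_j|y,\mathsf A)$.

In both cases $G_n(\varepsilon)=\frac1nI(x;y_0|y)$ is concave. By (6), it converges to
$$G(\varepsilon)=\min_\eta\big\{\mathsf i(\eta)+\Phi(\eta)+I(X;y_{0,j}|\sqrt\eta X+N)\big\}-\min\{\mathsf i+\Phi\},$$
where $X=x_j$. The added term is at most $\varepsilon g(\eta)$, and equals $\varepsilon g(\eta)+o(\varepsilon)$ locally uniformly. As $g$ is continuous and nonincreasing, $G(\varepsilon)/\varepsilon\uparrow g(\eta^*)$ when $\varepsilon\downarrow0$.

For any advice,
$$\varepsilon\,g_n(\mathsf A_n)\ge\tfrac1nI(x;y_0|y,\mathsf A_n)\ge G_n(\varepsilon)-o(1).$$
Hence $\liminf g_n(\mathsf A_n)\ge g(\eta^*)$.

Let $\mathsf A^*_n$ be the advice in the statement. The side information at $\varepsilon_n$ is a degraded version of it, so
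$$g_n(\mathsf A^*_n)\le G_n'(\varepsilon_n)\le G_n(\varepsilon_n)/\varepsilon_n.$$
A diagonal choice of $\varepsilon_n$ now gives $g_n(\mathsf A_n,\mathsf A^*_n)\to g(\eta^*)$ in both cases, for every rational $\beta$ and every advice $\mathsf A_n$, including the empty one. This proves the assertions about $x$.

Let $\pi_j=\mathbb P[b_j=1|y,\mathsf A_n,\mathsf A_n^*]$. In the second case,
$$g_n(\mathsf A_n,\mathsf A_n^*)=\sum_{m\ge1}\frac{(1-2\beta)^{2m}}{2m(2m-1)}\Big(1-\frac1n\sum_j\mathbb E(2\pi_j-1)^{2m}\Big).$$
Convergence for all rational $\beta$ implies that the law of $|2\pi_j-1|$, at a uniformly chosen site, converges to its counterpart in the scalar channel. The MAP error rate is the mean of $\frac12(1-|2\pi_j-1|)$, so it tends to $\mathsf D(\eta^*)$. Discarding $\mathsf A^*_n$ cannot reduce it. ∎

### B. High-SNR Regime

**Corollary 1.** *In case 2 of Section II-C, let $X$ be Bernoulli-Gaussian with $0<q<1$. As $P_x\to\infty$, the optimal support recovery error rate with advice tends to zero if $Kp>2q$, and stays bounded away from zero if $Kp<2q$.*

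Thus the threshold is one magnitude per real unknown.

**Corollary 2.** *In case 3 of Section II-C with $K\ge3$, there is a constant $C_\kappa$ such that $\lim\frac1nI(x;y)\le C_\kappa$ for every iid circularly symmetric input of finite power.*

*Proofs:* See Appendix D. ∎

Corollary 2 bounds the true mutual information, so it applies to every receiver. Dispersion is essential to it. With $U_\ell=I$, the output determines each $|x_j|$ up to an error of bounded variance, and a Gaussian input of power $P$ achieves $\frac12\log P-O(1)$.

## V. Conclusion

For phase-symmetric cascades of Clifford transforms satisfying (2), we have determined the mutual information rate and, given vanishing advice, the optimal estimation errors. The result covers first-order phase transitions and requires no randomness in the matrices.

The proof gives neither a rate of convergence nor an efficient algorithm. It relies on continuous phase symmetry, so it does not cover finite constellations or separate quantization of real and imaginary parts. Dispersion operators that are not Clifford matrices also lie outside its scope.

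## Appendix A. Gaussian Limits

We work in the setting of Theorem 3 and delete the block of site $k$ from $S$. Limits are taken along $\mathcal U$. Brackets $\langle\cdot,\cdot\rangle$ are bilinear.

Let $g=N_0$ be the real standard Gaussian vector formed from all the $u_{\ell,j}$ except $u_{K,k}$. Let $N_1,N_2,\dots$ be independent real standard Gaussian vectors in the space of $S$. Write $\nabla_i$ for the gradient in $N_i$.

The map $S(g)$ is a composition of boundedly many bounded linear maps and sitewise smooth maps. For each such map, the derivative of any positive order is a bounded operator from the output space to tensors with the Hilbert–Schmidt norm. The chain rule therefore gives, for smooth $F$ and uniformly in $n$,
$$\|\nabla^m(F\circ S)\|_{HS}\le C_m\sum_{1\le p\le m}\|\nabla^pF\|_{HS}\circ S. \tag{13}$$
The same bound holds for each $z_\ell$ in place of $S$.

### A. The symmetry group

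Let $G$ be the abelian group of shift-free Weyl operators $\gamma=e^{i\theta}\chi$ at stage $K$. It acts orthogonally on $g$ and on the space of $S$, and $S(\gamma g)=\gamma S(g)$ for every hybrid. We let it act on $N_1,N_2,\dots$ as it does on $S$. It has two properties.

**(G1)** $Z_a$ transforms by the character $\chi_a(\gamma)=e^{i\theta}\chi(a)$. The $\chi_a$ and their conjugates are all distinct.

**(G2)** At each stage $\ell<K$, the group permutes the sites in orbits whose size tends to infinity.

To prove (G2), let $H$ be the group of shifts occurring among the $\gamma_\ell$. The shift-free $\gamma_\ell$ yield a group of $n/|H|$ characters of $\Gamma$. The unit vector $V_\ell^\dagger e_a$ is an eigenvector of all these operators, so it is supported on at most $|H|$ sites. Condition (2) forces $|H|\to\infty$.

From now on, a *site* is a sequence of sites. A *character* is a sequence of characters of $G$ whose restriction to the phases is $e^{i\nu\theta}$ for a fixed $\nu$. Sequences that agree on a set in $\mathcal U$ are identified.

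### B. Flat polynomials

A sequence of functions is *tame* if it is a finite sum of eigenfunctions of $G$, each of which

- depends on $N_0,\dots,N_r$ for a fixed $r$, and
- has $\|\nabla^mf\|_{HS}$ bounded in $L^p$, uniformly in $n$, for every $m\ge0$ and $p<\infty$.

A tame eigenfunction is *pure* if it lies in a Wiener chaos of fixed degree $d_i$ in each $N_i$. A pure $\xi$ of positive degree is *flat* if every proper flattening of its coefficient tensor has vanishing operator norm.

The proper contractions of a flat tensor vanish. We use three standard consequences [24], [25]. Finitely many flat polynomials are jointly Gaussian in the limit (the fourth moment theorem). Next, $\mathbb E\|\nabla^2\xi\|_{op}^4\to0$. Finally, by the product formula,
$$\langle\nabla_i\xi,\nabla_i\xi'\rangle-d_i\,\mathbb E\xi\xi'\to0\quad\text{in }L^2. \tag{14}$$

Let $\mathcal H_{\mathbb C}$ be the completed span of the flat polynomials under the inner product $\lim\mathbb E\xi\bar\xi'$, and let $\mathcal H$ be its real part. Let $W$ be an isonormal Gaussian process on $\mathcal H$. Write $D$ for its Malliavin gradient, $\partial_h$ for directional derivatives, and $f(W+h)$ for translates. The space $\mathcal H$ need not be separable, but each random variable depends on a separable part of it.

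For an operator $A$ on $\mathcal H$, let $\widehat A$ be its second quantization, which acts on each chaos as the sum of $A$ over the tensor factors.

The next lemma is a version of [21, Theorem 3.5] that keeps track of characters and gradients.

**Lemma 4.** *There is a linear map $f\mapsto f^\infty$ from tame sequences to $L^2(W)$, with $\xi^\infty=W(\xi)$ for flat $\xi$, such that:*

*(a) finite families of tame sequences converge jointly in law to their images;*

*(b) $\mathbb E|Df^\infty|^2\le\lim\mathbb E|\nabla f|^2$, and $\langle\nabla_if,\nabla_i\xi\rangle^\infty=d_i\,\partial_\xi f^\infty$ for flat $\xi$;*

*(c) the number operator of each $N_i$, and the generator of the phases, become the second quantizations of their restrictions to $\mathcal H$.*

*Proof:* Pure sequences with given degrees and character form a Hilbert space, after null sequences are identified with zero. Suppose an element is orthogonal to all Wick products of two pure sequences of positive degree. Then it is flat. Indeed, each flattening is block diagonal with respect to degrees and characters, so its top singular vectors can be chosen pure.

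A Wick product equals the ordinary product minus terms of lower degree. By induction and hypercontractivity, every pure sequence is therefore a mean-square limit of polynomials in flat polynomials, of no greater total degree.

A tame sequence is approximated, together with its gradient, by truncations of its chaos expansion. This defines the map and proves (a). For polynomials in flat polynomials, (b) and (c) follow from (14) and the chain rule. They extend by the same approximation. ∎

The map extends to mean-square limits of tame sequences. We omit the superscript $\infty$ when the meaning is clear.

### C. Slow vector fields

A vector field $V(g)$ is *slow* if $|V|$ and $\|\nabla V\|_{HS}$ are bounded in every $L^p$ and $\|\nabla V\|_{op}\to0$ in probability. Gradients of flat polynomials in $g$ are slow, and bounded linear maps preserve slowness.

**Lemma 5.** *Let $V$ be slow.*

*(a) $\max_j|V_j-\mathbb EV_j|\to0$ in probability.*

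*(b) Suppose also that $\max_j|\mathbb EV_j|\to0$. Multiplying $V$ by the Jacobian of one of the sitewise maps of the cascade, or by its transpose, gives a slow field.*

*(c) If $i\ge1$ and $\langle N_i,V\rangle$ is an eigenfunction, its limit lies in $\mathcal H_{\mathbb C}$. So does the limit of a centered tame $f$ with $\nabla f=V$.*

*Proof:* (a) By the $L^4$ Poincaré inequality,
$$\sum_j\mathbb E|V_j-\mathbb EV_j|^4\le C\,\mathbb E\big[\|\nabla V\|_{op}^2\|\nabla V\|_{HS}^2\big]\to0.$$

(b) Differentiating the Jacobian produces a block-diagonal matrix, with blocks of norm at most $C|V_j|$, times a bounded operator. The product has operator norm at most $C\max_j|V_j|$ and Hilbert–Schmidt norm at most $C|V|$.

(c) Let $P_1$ (vector valued) and $P_2$ (scalar) be $L^2$-bounded elements of fixed chaoses in $g$, with total degree $d$ and $\deg P_2\ge1$. Write $\diamond$ for the Wick product. For independent copies $g',g''$ of $g$,
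$$\mathbb E\langle V,P_1\diamond P_2\rangle=2^{d/2}\,\mathbb E\Big[\big\langle V\big(\tfrac{g'+g''}{\sqrt2}\big),P_1(g')\big\rangle P_2(g'')\Big].$$
Since $P_2$ is centered, the Poincaré inequality in $g''$ shows that this tends to zero. Hence each chaos component of $\langle N_i,V\rangle$ is asymptotically orthogonal to all Wick products, and is flat. The chaos tails are uniformly small because the gradient is bounded in $L^2$.

For $f$, argue in the same way with scalar $P_1,P_2$ of positive degrees, using
$$d\,\mathbb E[f\cdot P_1\diamond P_2]=\mathbb E\langle\nabla f,\nabla P_1\diamond P_2+P_1\diamond\nabla P_2\rangle.\qquad∎$$

**Lemma 6.**

*(a) The limits of $z_k$ and of the components of every $Z_a$, $a\ne k$, lie in $\mathcal H_{\mathbb C}$.*

*(b) Let $\xi$ be a flat polynomial in $g$. Form $V_\xi$ from $S'(g)\nabla\xi$ by setting to zero the block of the last-stage site $a$, if there is one, for which $\xi$ has character $\chi_a$ or $\bar\chi_a$. Then $V_\xi$ is slow.*

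*Proof:* For (b), push $\nabla\xi$ forward through the cascade by the chain rule. At each stage, the mean of the resulting field is an eigenvector of $G$ of bounded norm. At a stage $\ell<K$, the norms of its blocks are constant on orbits, so they vanish uniformly by (G2). At stage $K$, (G1) shows that all blocks of the mean are zero, except possibly the discarded one. Lemma 5(b) thus applies at every step.

For (a), pull the constant vector $e_a$ back through the cascade in the same way. This shows that $\nabla z_a$ is slow. Phase symmetry gives $\mathbb Ez_a=0$, so Lemma 5(c) applies. ∎

## Appendix B. Proof of Theorem 3

Write $z=z_k$ and $Y=Y^{\setminus k}$. For each monomial $\phi$ in $z,\bar z$, the function $\mathcal R_\phi(t)=\lim\mathsf{mmse}(\phi|Y_t)$ is monotone. Fix an $s$ at which all these functions are differentiable; this excludes a null set.

Put $t_i=s(1-2^{-i})$, and realize the increments of $Y$ as
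$$O_i=\frac{Y_{t_i}-Y_{t_{i-1}}}{t_i-t_{i-1}}=S+\sigma_iN_i,\qquad i\ge1.$$
Let $\mathcal A$ be the span of the tame eigenfunctions that are functions of finitely many $O_i$. Let $\mathcal G$ be the $\sigma$-algebra generated by their limits. Split $\mathcal H=\mathcal H^0\oplus\mathcal H^+$, where $\mathcal H^0$ comes from the flat polynomials in $g$ alone.

We show first that $\mathcal G$ is invariant under translations in $\mathcal H^+$. This alone would still allow $\mathcal G$ to reveal a Gaussian variable modulo a lattice. Phase symmetry then excludes that possibility.

### Step 1: Conditional moments

Let $m_i=\mathbb E\big[\mathbb E[\phi|Y_{t_i}]\,\big|\,Y_{t_{i+1}}\big]$. Given $Y_{t_{i+1}}$, the vector $Y_{t_i}$ is Gaussian with scalar covariance and independent of $g$. Thus $m_i$ is a Gaussian smoothing of an eigenfunction with bounded moments. Bessel's inequality for Hermite polynomials bounds its derivatives in Hilbert–Schmidt norm, and (13) gives $m_i\in\mathcal A$.

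By Jensen's inequality, $m_i$ estimates $\phi$ with limiting error at most $\mathcal R_\phi(t_i)$. No $\mathcal G$-measurable estimator has error below $\mathcal R_\phi(s)$, since it can be approximated by bounded continuous functions of finitely many members of $\mathcal A$. Consequently $m_i^\infty\to\mathbb E[\phi|\mathcal G]$ in $L^2$. Moreover,
$$\lim\mathbb E\big|m_i-\mathbb E[\phi|Y_s]\big|^2\le\mathcal R_\phi(t_i)-\mathcal R_\phi(s)\xrightarrow[i\to\infty]{}0.$$
The conditional moments of $z$ given $Y_s$ therefore converge jointly in law to those given $\mathcal G$. By the method of moments, it suffices to identify the law of $z$ given $\mathcal G$.

For $\phi=z$, the first-order Bessel inequality gives
$$\lim\mathbb E|\nabla m_i|^2\le C\,\frac{\mathcal R_z(t_i)-\mathcal R_z(t_{i+1})}{t_{i+1}-t_i}.$$
This is bounded in $i$ by the choice of $s$. Lemma 4(b) then shows that
$$\zeta=z-\mathbb E[z|\mathcal G]\quad\text{satisfies}\quad\mathbb E|D\zeta|^2<\infty. \tag{15}$$

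### Step 2: Noise directions

*For $h\in\mathcal H^+$, the derivative $\partial_hf$ is $\mathcal G$-measurable for every $f\in\mathcal A$, and translation by $h$ preserves $\mathcal G$.*

Let $\xi$ be flat with $d_i\ge1$ for some $i\ge1$. Choose $r$ so that $f$ and $\xi$ involve only $\omega=(N_0,\dots,N_r)$, and $f$ is a function of $O_1,\dots,O_r$. The vector $S$ contains a multiple of $g$, and
$$O_j-O_{r+1}=\sigma_jN_j-\sigma_{r+1}N_{r+1}.$$
The observations therefore determine $\tilde\omega=\omega+BN_{r+1}$, for a bounded equivariant matrix $B$.

Let $\tilde\xi$ be the Wick polynomial in the Gaussian vector $\tilde\omega$ with the same tensor as $\xi$. Then $\langle\nabla_if,\nabla_i\tilde\xi\rangle\in\mathcal A$. The difference $\tilde\xi-\xi$ is a finite sum of flat polynomials $\xi'$ of positive degree in $N_{r+1}$. Lemma 4(b) with index $r+1$ gives $\partial_{\xi'}f=0$ for each of them. With index $i$ it then gives
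$$\langle\nabla_if,\nabla_i\tilde\xi\rangle^\infty=d_i\,\partial_\xi f.$$
Thus $\partial_\xi$ preserves the limits of $\mathcal A$. The first assertion follows by density.

For the second, replace each argument $O_j$ of $f$ by
$$\alpha O_j+(1-\alpha)O_{r+1}+N_j'.$$
Choose the auxiliary Gaussian noises $N'_j$ so that the new arguments have the same joint law as the old ones, given $g$. For $\alpha<1$ close to $1$, their covariance is positive definite. Averaging over them gives $f^\alpha\in\mathcal A$ with
$$\mathbb E|f^\alpha-f|^2\le C(1-\alpha),\qquad \mathbb E\|\nabla_+^mf^\alpha\|_{HS}^2\le C_\alpha^m\,m!\quad(m\ge1),$$
where $\nabla_+$ is the gradient in the noises.

Let $h\in\mathcal H^+$ be a unit vector that is the real part of a flat polynomial. The number operator in direction $h$ commutes with the total noise degree and is dominated by it. Comparing their falling factorials through Lemma 4(c) gives $\mathbb E|\partial_h^mf^\alpha|^2\le C_\alpha^mm!$. Hence
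$$f^\alpha(W+th)=\sum_m\frac{t^m}{m!}\,\partial_h^mf^\alpha$$
converges in $L^2$ and is $\mathcal G$-measurable. Let $\alpha\to1$. General $h$ follows by composition and by continuity of translations in probability.

### Step 3: Signal directions

Fix an eigenfunction $f\in\mathcal A$ that is a function of $O_1,\dots,O_r$. For a last-stage site $a\ne k$, write its blocks as $O_{i,a}=S_a(Z_a)+\sigma_iN_{i,a}$. Let $\vartheta_{i,a}$ be $\sigma_i^{-1}$ times the gradient of $f^\infty$ in $N_{i,a}$. It is $\mathcal G$-measurable by Step 2.

Let $\xi$ be a flat polynomial of degree $d$ in $g$. At finite $n$,
$$\langle\nabla_0f,\nabla\xi\rangle=\sum_{i=1}^r\sigma_i^{-1}\langle\nabla_if,S'(g)\nabla\xi\rangle.$$
Define $\Lambda\xi=d^{-1}\sum_i\sigma_i^{-1}\langle N_i,V_\xi\rangle^\infty$. By Lemmas 5 and 6, it lies in $\mathcal H^+_{\mathbb C}$. Lemma 4(b) turns the preceding identity into
$$\partial_\xi f=\partial_{\Lambda\xi}f+\sum_{i,a}\big\langle\vartheta_{i,a},\,S_a'(Z_a)\,\partial_\xi Z_a\big\rangle, \tag{16}$$
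where at most one $a$ contributes.

The map $\Lambda$ preserves characters. It is bounded on $\mathcal H^0$, because $S'$ is bounded and the fields $\nabla\xi/d$ are orthogonal for different degrees. Extend it by zero on the span of all the $N_{i,a}$, and by the identity on the rest of $\mathcal H^+$. Then
$$Df=w+\sum_{i,a}\langle\vartheta_{i,a},DO_{i,a}\rangle,\qquad\text{where }\langle w,h\rangle=\partial_{\Lambda h}f. \tag{17}$$
The random vector $w$ is $\mathcal G$-measurable. The terms with index $a$ lie in the finite-dimensional space $E_a$ spanned by $Z_a,N_{1,a},\dots,N_{r,a}$. These spaces are mutually orthogonal by (G1).

### Step 4: The conditional covariance is square summable

*There is a $\mathcal G$-measurable $c\in L^2(W;\mathcal H_{\mathbb C})$ such that*
$$\mathbb E[\zeta\,W(h)|\mathcal G]=\langle c,h\rangle\qquad\text{for all }h. \tag{18}$$

First let $h$ be orthogonal to all $Z_a$ with $a\ne k$. Let $\Theta$ be a smooth compactly supported function of finitely many members of $\mathcal A$. By Steps 2 and 3, $\partial_h\Theta$ is $\mathcal G$-measurable, so it is orthogonal to $\zeta$. Gaussian integration by parts gives $\mathbb E[\zeta W(h)\Theta]=\mathbb E[\Theta\,\partial_h\zeta]$. The left side of (18) is thus $\langle\mathbb E[D\zeta|\mathcal G],h\rangle$, and (15) applies.

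Next let $h$ lie in the closed span of those $Z_a$. Each $O_{1,a}$ contains $\delta Z_a$ plus noise, and $Z_a$ has a fixed nondegenerate covariance. So there is $h'\in\mathcal H^+$, depending linearly and boundedly on $h$, for which $W(h)+W(h')$ is $\mathcal G$-measurable. This reduces to the first case.

### Step 5: Phase symmetry

Let $J$ be the generator of the phases on $\mathcal H$. It commutes with $\Lambda$, and $|J|$ is bounded by a constant times the degree. Since $f$ is tame, it lies in the domain of $\widehat{|J|}$, and $Jw\in L^2$. Since $f$ is an eigenfunction, $\widehat Jf=i\nu f$.

Choose increasing finite-dimensional $J$-invariant subspaces $E$ that exhaust a subspace carrying $f$ and $w$. Choose them so that each $E_a$ is either contained in $E$ or orthogonal to it. By dominated convergence in a basis of eigenvectors of $J$,
$$W(JP_EDf)=\widehat{JP_E}\,f\to i\nu f\quad\text{in }L^2,$$
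where $P_E$ is the orthogonal projection.

Insert (17). The term with index $(i,a)$ contributes either zero or $\langle\vartheta_{i,a},\widehat JO_{i,a}\rangle$. This is $\mathcal G$-measurable, because the phases act linearly on $O_{i,a}$. Therefore $W(JP_Ew)$ is a $\mathcal G$-measurable variable plus an error that vanishes in $L^2$.

Translate by $h\in\mathcal H^+$. By Step 2 and the Cameron–Martin theorem, the same holds for $W\big(JP_E\,w(W+h)\big)$, with the error vanishing in $L^{3/2}$. Multiply by $\zeta$, which has all moments, and condition on $\mathcal G$. Using (18) and letting $E$ increase, we obtain
$$\langle c(W),Jw(W+h)\rangle=0\quad\text{a.s., for every }h\in\mathcal H^+. \tag{19}$$

### Step 6: Separating the two arguments

Let $E^0\subset\mathcal H^0$ be spanned by the real and imaginary parts of finitely many flat polynomials. Only finitely many $Z_a$ are correlated with $E^0$. Let $E^+\subset\mathcal H^+$ be any finite-dimensional space containing $\Lambda E^0$ and the corresponding $N_{i,a}$, $i\le r$.

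For $h\in E^0$, let $\tau_h$ translate $W$ by $h-\Lambda h$ and then subtract
$$\sigma_i^{-1}\big[S_a(Z_a+\partial_hZ_a)-S_a(Z_a)\big]$$
from each of those $N_{i,a}$, with $Z_a$ evaluated before the translation. The maps $\tau_{th}$ form a smooth volume-preserving flow in finitely many coordinates. By (16), $f$ has zero derivative along it, so $f\circ\tau_h=f$ almost surely.

The map $\tau_h$ commutes with translations in $\mathcal H^+$. Hence $w(\tau_hW+h')=w(W+h')$ for $h'\in E^+$, and (19) gives
$$\langle c(W),Jw(\tau_hW+h')\rangle=0.$$
Now $(h,h')\mapsto\tau_hW+h'$ is a volume-preserving bijection onto $W+E^0+E^+$. By Fubini's theorem, the argument of $w$ may be replaced by $W$ with its coordinates in $E^0\oplus E^+$ taken from an independent copy $W'$. Letting these spaces increase gives $\langle c(W),Jw(W')\rangle=0$. In particular, for every monomial $p$ in flat polynomials,
$$\langle c,Jw_p\rangle=0\quad\text{a.s.},\qquad\text{where } w_p=\mathbb E[p\,w]. \tag{20}$$

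### Step 7: The conditional law

For flat $\xi$, the number $\langle w_p,\xi\rangle=\mathbb E[p\,\partial_{\Lambda\xi}f]$ vanishes unless the characters of $p$, $\xi$ and $f$ multiply to one. So $w_p$ has a single character.

Let $\mathcal H_k\subset\mathcal H_{\mathbb C}$ be the subspace with characters $\chi_k$ and $\bar\chi_k$. It contains $z$. Let $\mathcal K$ be the closed span of those $w_p$, over all $f$ and $p$, that lie in $\mathcal H_k$. This space is closed under conjugation. On each such $w_p$, the operator $J$ acts as $\pm i$. Hence (20) gives $\langle c,h\rangle=0$ for every $h\in\mathcal K$.

The characters occurring in $E_a$ are powers of $\chi_a$. For $a\ne k$, none of them is $\chi_k$ or $\bar\chi_k$. The monomials $p$ are total in $L^2$, so (17) gives $\partial_hf=0$ for all $f\in\mathcal A$ and $h\in\mathcal H_k\ominus\mathcal K$.

Let $M$ be the orthogonal projection of $z$ onto $\mathcal K$. We have just shown that $z-M$ is independent of $(\mathcal G,M)$. Therefore
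$$\mathrm{Var}(M|\mathcal G)=\mathbb E[\zeta\bar M|\mathcal G]=\langle c,\bar M\rangle=0,$$
and $M$ is $\mathcal G$-measurable. Both $M$ and $z-M$ are Gaussian with character $\chi_k$, so both are circularly symmetric. The law of $z$ given $\mathcal G$ is thus $\mathcal{CN}(M,v)$ with $v=\mathbb E|z-M|^2$. ∎

## Appendix C. Proof of Lemma 3

Let $t$ minimize (9) for $\mathfrak h$. Then
$$\mathcal F(\mathfrak h')-\mathcal F(\mathfrak h)\le I_{\mathfrak h'}(t)-I_{\mathfrak h}(t).$$
The right side is the difference between the values of $I(Z_k;Y^k_t|Y_t^{\setminus k})$ in the two hybrids.

*Choice of $k$.* Minimality gives
$$I_{\mathfrak h}(s)\ge I_{\mathfrak h}(t)+I'_{\mathfrak h}(t)(s-t)-C_0n(s-t)^2/\delta.$$
Since $I_{\mathfrak h}$ is concave, it follows that $I'_{\mathfrak h}(t-\varepsilon)-I'_{\mathfrak h}(t+\varepsilon)\le8C_0n\varepsilon/\delta$ for $\varepsilon\le\frac14$.

The derivative $I'_{\mathfrak h}$ is a sum of nonincreasing mean-square errors. It includes $\delta^2\mu_a$ for every $a$, where $\mu_a(s)=\mathsf{mmse}(z_a|Y_s)$. Hence
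$$\sum_a\sum_{m\ge2}2^{m/2}\big[\mu_a(t-2^{-m})-\mu_a(t+2^{-m})\big]\le C_\delta n.$$
Any set of $\delta n$ sites thus contains a $k$ with
$$\mu_k(t-\varepsilon)-\mu_k(t+\varepsilon)\le C'_\delta\sqrt\varepsilon\qquad\text{for all }\varepsilon\le\tfrac14. \tag{21}$$

*Passage to the limit.* Suppose the conclusion fails at this $k$ for infinitely many $n$. Take an ultrafilter on those $n$, and let $t_*=\lim t$. Theorem 3 supplies a nonincreasing function $v(s)$, defined almost everywhere.

The variable $u_{K,k}$ is independent of $(z_k,Y^{\setminus k})$. So the quantities
$$I(Z_k;Y^k_t|Y_s^{\setminus k})\qquad\text{and}\qquad\mathsf{mmse}(z_k|Y^k_t,Y_s^{\setminus k}) \tag{22}$$
are expectations of functionals of the conditional law of $z_k$. These functionals are continuous under weak convergence with bounded fourth moments, jointly with the channel parameters. For the first this follows from (8), and for the second from Bayes' formula and Scheffé's lemma. Both grow at most linearly in the second moment. The quantities (22) therefore converge to their values for the law $\mathcal{CN}(M,v(s))$.

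For $|s-t|\le\varepsilon$, the second quantity lies between $\mu_k(t+\varepsilon)$ and $\mu_k(t-\varepsilon)$. Its Gaussian value is continuous and strictly increasing in $v$, by the argument of Lemma 2. So (21) forces $v(s)$ to have the same limit $v$ on both sides of $t_*$.

The first quantity in (22) is nonincreasing in $s$. At $s=t$ it therefore converges to its Gaussian value at $v$, for any sequence of choices of the output at $k$. That value is within $C\delta$ of $\Psi(v)$ or $\log(1+\eta_kv)$, as appropriate, because $|t-1|\le\delta$ and the extra component $\delta Z_k$ has power $O(\delta^2)$. This contradicts the assumed failure. ∎

## Appendix D. Proofs of Corollaries 1 and 2

We use the fact that the modulus of a $\mathcal{CN}(m,v)$ variable has variance at most $v$ and density at most $C/\sqrt v$.

*Proof of Corollary 1:* Put $\alpha=p/2$. By the preceding fact, uniformly in $v$, $\eta'$ and $P_x$,
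$$\Psi_\ell(v,\eta')=\log(1+\eta'v)+\alpha\log\Big(1+\frac v{1+\eta'v}\Big)+O(1).$$
Let $r(\eta)=\log(1+\min\{1/\eta,qP_x\})$ and $\lambda=\min\{1,K\alpha\}$. We claim that $\Phi=\lambda r+O(1)$.

For the upper bound, taking every $\eta'$ in (4) equal to $\eta$ gives $K\alpha r+O(1)$. Taking every $\eta'$ equal to $\max\{1,\eta\}$ gives $r+O(1)$.

For the lower bound, take $v=\min\{1/\eta,qP_x\}$. This gives
$$\Phi_\ell(\eta)\ge\inf_{\eta'}\big\{\alpha r(\eta)+(1-\alpha)[r(\eta)-r(\eta')]_++\Phi_{\ell+1}(\eta')\big\}-O(1),$$
and backward induction proves the claim.

Also $\mathsf i(\eta)=q\log(1+\eta P_x)+O(1)$. For $\eta\le1$ we obtain
$$\mathsf i(\eta)+\Phi(\eta)=q\log(1+P_x)+(\lambda-q)r(\eta)+O(1).$$
For $\eta\ge1$, the left side is at least $q\log(1+P_x)-O(1)$.

If $\lambda>q$, then $r(\eta^*)=O(1)$, so $\eta^*P_x\to\infty$. If $\lambda<q$, then $r(\eta^*)\ge r(0)-O(1)$, so $\eta^*P_x$ stays bounded. Theorem 4 completes the proof. ∎

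*Proof of Corollary 2:* By data processing we may take $K=3$. Let $P=\mathbb E|X|^2$. By (6), the minimum in (5) equals $\lim\frac1nI(u;y)$, which is at most $\log(P+3)$. It suffices to show that $\Phi\ge\log P-C$ for $P\ge1$. Constants below depend only on $\kappa$.

For $v,s\ge1$ and $w\in\mathbb C$, we claim that
$$\mathbb P\big[|T(Z)-w|\le s\ \big|\ M\big]\le C\,\frac s{s+|w|}\,\min\Big\{1,\frac s{\sqrt v}\Big\}. \tag{23}$$
The event confines $Z$ to an annulus of width $2s$, which settles the case $|w|\le2s$.

If $|w|>2s$, the event also confines the phase of $T(Z)$ to an arc of length $Cs/|w|$. Along a ray in the annulus, that phase turns at a speed of order $|w|$. The admissible radii therefore occupy measure at most $Cs/|w|$ in each unit interval. On such an interval, the density of $Z$ is at most a constant times the $\mathcal{CN}(M,2v)$ density at any point of the interval. Integrating in polar coordinates proves (23).

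Quantize $T(Z)$ to squares of side $s/2$. Its entropy given $M$ is bounded below through (23), and its entropy given $T(Z)+sN$ is at most $C$. Since $\mathbb E|Z|^2\ge P$, we get at every stage
$$\mathsf I(v,s):=I\big(T(Z);T(Z)+sN\,\big|\,M\big)\ge\tfrac12\log\Big(1+\frac P{s^2}\Big)+\tfrac12\log\Big(1+\frac v{s^2}\Big)-C.$$

In (4), choose $v=0$ at stage 1 and $v=1$ at stage 2. At stage 3, with argument $\eta$, choose $v=\max\{1,\min\{1/\eta,P\}\}$. Then
$$\Phi\ge\inf_\eta\Big\{\log(1+\eta)+\mathsf I\big(1,\sqrt{1+1/\eta}\big)+\mathsf I(v,1)-\log(1+\eta v)\Big\}.$$
For $\eta\ge1$ the logarithms cancel, and each $\mathsf I$ term is at least $\frac12\log P-C$. For $\eta<1$ the expression is at least
$$\tfrac12\log\big[(1+\eta P)\,P\min\{1/\eta,P\}\big]-C\ge\log P-C.\qquad∎$$

## References

[1] A. M. Tulino, G. Caire, S. Verdú and S. Shamai, "Support recovery with sparsely sampled free random matrices," *IEEE Trans. Inf. Theory*, vol. 59, 2013; arXiv:1208.5269.

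[2] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[3] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, vol. 116, 2019.

[4] J. Barbier, N. Macris, A. Maillard and F. Krzakala, "The mutual information in random linear estimation beyond i.i.d. matrices," arXiv:1802.08963.

[5] Y. Li, Z. Fan, S. Sen and Y. Wu, "Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature," arXiv:2212.10624.

[6] Y. Kabashima, "Inference from correlated patterns: A unified theory for perceptron learning and linear vector channels," *J. Phys.: Conf. Ser.*, vol. 95, 2008.

[7] A. Maillard, B. Loureiro, F. Krzakala and L. Zdeborová, "Phase retrieval in high dimensions: Statistical and computational phase transitions," arXiv:2006.05228.

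[8] G. Reeves, "Additivity of information in multilayer networks via additive Gaussian noise transforms," *Proc. Allerton Conf.*, 2017.

[9] M. Gabrié et al., "Entropy and mutual information in models of deep neural networks," *Proc. NeurIPS*, 2018.

[10] R. Dudeja, Y. M. Lu and S. Sen, "Universality of approximate message passing with semi-random matrices," arXiv:2204.04281.

[11] T. Wang, X. Zhong and Z. Fan, "Universality of approximate message passing algorithms and tensor networks," arXiv:2206.13037.

[12] R. Dudeja, S. Sen and Y. M. Lu, "Spectral universality of regularized linear regression with nearly deterministic sensing matrices," arXiv:2208.02753.

[13] N. Gorini, C. Jones, D. Kunisky and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729.

[14] T. Bendory and D. Edidin, "Toward a mathematical theory of the crystallographic phase retrieval problem," arXiv:2002.10081.

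[15] G. Kramer, M. I. Yousefi and F. R. Kschischang, "Upper bound on the capacity of a cascade of nonlinear and noisy channels," arXiv:1503.07652.

[16] K. Keykhosravi, E. Agrell and G. Durisi, "Rates achievable on a fiber-optical split-step Fourier channel," arXiv:1512.01843.

[17] M. I. Yousefi, "The asymptotic capacity of the optical fiber," preprint, 2016.

[18] J.-C. Mourrat, "Nonconvex interactions in mean-field spin glass models," *Probab. Math. Phys.*, vol. 2, 2021.

[19] A. De and R. Servedio, "Efficient deterministic approximate counting for low-degree polynomial threshold functions," arXiv:1311.7178.

[20] R. Herry, D. Malicet and G. Poly, "Limit distributions for polynomials with independent and identically distributed entries," arXiv:2412.06749.

[21] C. Jones, "Regularity lemma for Gaussian polynomials," arXiv:2610.16180.

[22] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

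[23] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[24] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus*. Cambridge Univ. Press, 2012.

[25] I. Nourdin, G. Peccati and G. Reinert, "Second order Poincaré inequalities and CLTs on Wiener space," *J. Funct. Anal.*, vol. 257, 2009.
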